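# A Multiscale Bundle Method for Constrained DC Optimization with Sublinear Dependence on the Inverse Goldstein Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic algorithm is proposed for minimizing a difference $f=p-q$ of Lipschitz convex functions, with first-order access to $f$ and to both components. A Lipschitz convex constraint is allowed if Slater's condition holds and the feasible set is bounded. For Goldstein stationarity with small radius $\varepsilon$ and tolerance $\delta$, the usual descent argument gives $O(N)$ serious steps, where $N=\Delta/(\delta\varepsilon)$ and $\Delta$ bounds the initial gap. Our algorithm takes $O(N^{1-\gamma\delta/M}\log^2N)$ serious steps. Here $M\ge\delta$ is a Lipschitz constant of $q$, and $\gamma>0$ is a small absolute constant. This bound is independent of the dimension and of the penalty coefficient. The oracle cost of a step is dimension-free and polylogarithmic in $N$. We also show that the gain $\delta/M$ in the exponent is optimal, up to a factor $O(\log^2(M/\delta))$, among deterministic dimension-free bounds with a polynomial prefactor.

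## 1. Introduction and Motivation

Nonconvex bundle methods usually stop when a convex combination of subgradients, taken within distance $\varepsilon$ of the stability center, has norm at most $\delta$. This is stationarity in the sense of Goldstein [1]. Shen, Guo, and Xu [2] reach such a test for problems with a convex constraint. They model the convex and concave behavior of the objective separately, following [3], and use an exact penalty, following [4]. We keep their letters $\varepsilon$ and $\delta$, which the complexity literature often interchanges.

The finiteness argument in [2] rests on the fact that each serious step lowers the penalty function by a fixed amount. In quantitative form, this argument allows a number of serious steps proportional to

$$N=\frac{\Delta}{\delta\varepsilon},$$

where $\Delta$ bounds the initial gap.

The same factor occurs in the dimension-free complexity theory. Randomized methods need $O(NL^2/\delta^2)$ oracle calls on $L$-Lipschitz functions [5–7], and constrained versions are studied in [8, 9]. A lower bound of this order for zero-respecting methods is given in [10]. Deterministic methods can need exponentially many calls [11, 12], even for difference-of-convex (DC) functions if the components are unrestricted [12]. When $f=p-q$ with an $M$-Lipschitz convex function $q$, Kong and Lewis [13] obtain the deterministic bound $O(NL^2M/\delta^3)$.

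A better dependence on the radius is known for convex objectives [14]. For general nonsmooth DC objectives, however, every dimension-free bound known to us is at least linear in $N$. This remains so when $p$ and $q$ are available separately, as in the DC algorithm [15] and in DC bundle methods [16].

This paper asks whether separating convex from concave behavior can reduce the number of serious steps itself. Theorem 5 shows that it can: with access to both components,

$$O\big(N^{1-\gamma\delta/M}\log^2N\big)$$

serious steps suffice. For a fixed problem and tolerance, the total oracle cost is therefore $O(\varepsilon^{-a})$ for some $a<1$. The exponent depends on the problem only through its concave part, so a convex penalty term does not affect it.

The method tries long steps before short ones and accepts a slightly smaller slope from a longer step. If a long step fails but subsequent short steps cover the same distance, the subgradient of $q$ must have changed. We prove that bounded subgradients cannot change enough at almost every scale.

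The improvement is asymptotic, and it appears only when $\log N$ is large compared with $M/\delta$. Theorem 8 shows that a restriction of nearly this size is necessary. On examples with $\log N$ of order $(M/\delta)/\log(M/\delta)$, every deterministic method needs $\Omega(N/\log^2N)$ calls.

Several ingredients are borrowed. The upper model is that of the DC algorithm [15], and the short step is a variant of those in [5, 13]. The counting argument draws on two ideas from geometric measure theory: a Lipschitz curve is nearly straight at most scales [17], and the size of a set can be measured by averaging local entropies [18]. The lower bound uses the resisting-oracle technique [19].

Section 2 derives the model, and Section 3 states the algorithm. The upper bound is proved in Section 4 and the lower bound in Section 5. Section 6 concludes.

## 2. Derivation of the Model

We study the problem

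$$\min_{x\in\mathbb R^n}\ f(x)=p(x)-q(x)\qquad\text{s.t.}\quad F(x)\le0, \tag{1}$$

where $p,q,F:\mathbb R^n\to\mathbb R$ are convex. Norms are Euclidean. The Clarke subdifferential satisfies $\partial_Cf(x)\subset\partial p(x)-\partial q(x)$ [20], and the Goldstein subdifferential is

$$\partial^G_\varepsilon f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\varepsilon}\partial_Cf(y).$$

An *oracle call* at $y$ returns the values and one subgradient of each of $p,q,F$, together with some $g_f(y)\in\partial_Cf(y)$. The subgradient of $F$ is denoted by $g_F(y)$.

With a penalty coefficient $c$, put

$$e=f+cF_+=P-q,\qquad P=p+cF_+ .$$

Let $g(y)=g_f(y)+cg_F(y)$ if $F(y)>0$, and $g(y)=g_f(y)$ otherwise. Then $g(y)\in\partial P(y)-\partial q(y)$.

At a stability center $x^k$, take $\xi^k\in\partial q(x^k)$ and form the upper model

$$\hat e_k(y)=P(y)-q(x^k)-\langle\xi^k,y-x^k\rangle. \tag{2}$$

It is convex, it majorizes $e$, and it equals $e$ at $x^k$.

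We use this model at $J=\lceil\log_2(8N)\rceil$ scales. Put $\sigma=\delta/4$. For each *level* $j=0,\dots,J$, define

$$v_j=\sqrt{1+j/J},\qquad r_j=v_j2^j\varepsilon,\qquad \alpha_j=2^j\sigma\varepsilon. \tag{3}$$

A serious step of level $j$ has length at most $r_j$ and lowers $e$ by at least $\alpha_j$. The required slope $\alpha_j/r_j$ decreases from $\sigma$ to $\sigma/\sqrt2$ as $j$ increases.

## 3. Algorithm

**Algorithm 1** (a multiscale bundle algorithm).

*Step 0 (Initialization).* Choose a feasible $x^0$. Set $k=0$ and $m=\lceil8M/\delta\rceil$.

*Step 1 (Upper model).* Compute $\xi^k\in\partial q(x^k)$ and form (2).

*Step 2 (Long steps).* For $j=J,J-1,\dots,1$, minimize $\hat e_k$ over the ball $\|y-x^k\|\le r_j$ to accuracy $\alpha_j/J$ in value. As soon as the computed point satisfies $\hat e_k(y)\le e(x^k)-\alpha_j$, set $j_k=j$ and go to Step 4.

*Step 3 (Short step or stationarity).* Set $w=g(x^k)$ and repeat the following.

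- (a) If $\|w\|\le\delta$, stop.
- (b) Put $u=-w/\|w\|$ and $y=x^k+\varepsilon u$. If $e(y)\le e(x^k)-\alpha_0$, set $j_k=0$ and go to Step 4.
- (c) Compute $\bar g=\frac1m\sum_{i=1}^m g(x^k+i\varepsilon u/m)$. Replace $w$ by the shortest vector in the segment $[w,\bar g]$ (null step).

*Step 4 (Serious step).* Set $x^{k+1}=y$, increase $k$ by one, and go to Step 1.

The subproblems in Step 2 are convex. An $L'$-Lipschitz convex function can be minimized over a ball of radius $r$ to accuracy $\tau\le L'r$ with $O((L'r/\tau)^2)$ oracle calls. The projected subgradient method and the level bundle method [21] both achieve this.

The order of the levels matters. A step of level $j_k$ is taken only after all higher levels have failed at the same center, with the same $\xi^k$. The analysis uses all of these failures.

## 4. Convergence Results

We use the following assumptions.

- **(A1)** The functions $f,p,F$ are $L$-Lipschitz, $q$ is $M$-Lipschitz, and $0<\delta\le M\le L$.
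- **(A2)** The optimal value $f^*$ satisfies $f(x^0)-f^*\le\Delta$, and $N\ge2$.
- **(A3)** The feasible set has diameter at most $R$, and $F(\tilde x)<0$ for some $\tilde x$.
- **(A4)** With $\kappa=|F(\tilde x)|/R$, we have $c\ge6L/\kappa$ and $0<\varepsilon\le\kappa|F(\tilde x)|/(4L^2)$.

For an unconstrained problem, take $c=0$ and omit (A3) and (A4). The number $L_e=(c+2)L$ bounds $\|g(y)\|$ and the Lipschitz constant of every $\hat e_k$. The letter $C$ denotes absolute constants.

**Lemma 1.** *Steps 1–3 use $O\big(L_e^2\delta^{-2}(J^3+M/\delta)\big)$ oracle calls at each center.*

*Proof.* Each of the $J$ subproblems in Step 2 costs $O(L_e^2J^2/\delta^2)$ calls.

Consider a null step, and put $y_i=x^k+i\varepsilon u/m$. Write $g(y_i)=\pi_i-\zeta_i$ with $\pi_i\in\partial P(y_i)$ and $\zeta_i\in\partial q(y_i)$. Convexity gives

$$e(y_i)-e(y_{i-1})\le\frac{\varepsilon}{m}\langle g(y_i)+\zeta_i-\zeta_{i-1},u\rangle.$$

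Summing, and using the failure of test (b), we obtain $-\delta/4<\langle\bar g,u\rangle+2M/m$. Hence $\langle\bar g,w\rangle<\delta\|w\|/2<\|w\|^2/2$.

The new vector $w'$ therefore satisfies $\|w'\|^2\le(1-\tau)\|w\|^2+4L_e^2\tau^2$ for all $\tau\in[0,1]$. Taking $\tau=\|w\|^2/(8L_e^2)$ shows that $\|w\|^{-2}$ increases by at least $1/(16L_e^2)$. Thus there are $O(L_e^2/\delta^2)$ null steps, each costing $O(M/\delta)$ calls. □

**Lemma 2.** *We have $e\ge f^*$ on $\mathbb R^n$. At termination, some point $\hat x$ evaluated in the last execution of Step 3 is feasible, and*

$$\|w\|\le\delta,\qquad w\in\partial^G_{2\varepsilon}f(\hat x)+\lambda\,\partial^G_{2\varepsilon}F(\hat x),\qquad 0\le\lambda\le c, \tag{4}$$

*where $\lambda=0$ or $F(\hat x)\ge-2L\varepsilon$.*

*Proof.* Only the constrained case needs proof. Let $y$ be infeasible, and let $z\in[\tilde x,y]$ satisfy $F(z)=0$. The slope of $F$ from $\tilde x$ to $z$ is at least $\kappa$. Hence $\kappa\le L$ and, by convexity,

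$$F(y)\ge\kappa\|y-z\|,\qquad F(y)-F(\tilde x)\ge\kappa\|y-\tilde x\|.$$

The first inequality gives $e(y)\ge f(z)\ge f^*$.

Suppose that all points $y$ of the last execution of Step 3, including its center $x$, are infeasible. Then $\|x-\tilde x\|\ge|F(\tilde x)|/L$. The second inequality and (A4) give

$$\langle g_F(y),x-\tilde x\rangle\ge\kappa\|x-\tilde x\|-2L\varepsilon\ge\tfrac\kappa2\|x-\tilde x\|.$$

Since $w$ is a convex combination of the vectors $g(y)$, we get $\|w\|\ge c\kappa/2-L>\delta$, a contradiction.

Take any feasible point $\hat x$ among them, and let $\lambda$ be $c$ times the total weight of the infeasible points in $w$. All these points lie within $2\varepsilon$ of $\hat x$, which proves the claims. □

We next record what the failed long steps imply. Let $T$ be the number of serious steps, and normalize by

$$z_k=x^k/\varepsilon,\qquad s_k=\xi^k/\sigma,\qquad t_k=\sum_{i<k}2^{j_i},\qquad B=4M/\delta.$$

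For $k<l$, put

$$d_{kl}=\frac{z_l-z_k}{t_l-t_k},\qquad \beta_{kl}=\langle s_l-s_k,d_{kl}\rangle.$$

**Lemma 3.** *The number $T$ is finite, and*

$$t_T<2^J,\qquad \|s_k\|\le B,\qquad \|z_{k+1}-z_k\|\le v_{j_k}2^{j_k},\qquad \beta_{kl}\ge0. \tag{5}$$

*If $j_k<j\le J$ and $2^{j+1}\le t_l-t_k$, then*

$$\beta_{kl}\ge1-\Big(1+\frac1J\Big)\max\Big\{\frac12,\frac{\|d_{kl}\|}{v_j}\Big\}. \tag{6}$$

*Proof.* We have $e(x^k)-e(x^l)\ge\sigma\varepsilon(t_l-t_k)$. Lemma 2 then gives $t_l\le4N<2^J$ for all $l$. The remaining claims in (5) follow from (A1), (3), and the monotonicity of $\partial q$.

If level $j$ fails at $x^k$, then $\hat e_k\ge e(x^k)-(1+1/J)\alpha_j$ on the ball of radius $r_j$. By convexity, every $y$ satisfies

$$\hat e_k(y)\ge e(x^k)-(1+1/J)\,\alpha_j\max\{1,\|y-x^k\|/r_j\}.$$

Moreover,

$$\langle\xi^l-\xi^k,x^l-x^k\rangle\ge q(x^l)-q(x^k)-\langle\xi^k,x^l-x^k\rangle=\hat e_k(x^l)-e(x^l).$$

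Combine these inequalities at $y=x^l$ and divide by $\sigma\varepsilon(t_l-t_k)$. □

The next lemma is the main step. It uses only (5) and (6).

**Lemma 4.** *There is an absolute constant $\gamma_0\in(0,1]$ such that $T\le CJ^2\,2^{J(1-\gamma_0/B)}$.*

*Proof.* Since $T<2^J$, we may assume that $J$ exceeds a large absolute constant and that $B\le J$. Put $K=2^{56}$ and $H=\lceil J/56\rceil$.

Choose the most frequent level among the serious steps, and let $E$ be the set of starting times $t_k$ of the steps of that level. Then $E\subset[0,K^H)$ and $|E|\ge T/(J+1)$. For $t=t_k$ and $u=t_l$ in $E$, write $s(t)=s_k$ and $\beta(t,u)=\beta_{kl}$. Define $\theta>0$ by

$$\theta H=\ln\frac{4JK^H}{|E|}.$$

It suffices to prove $\theta\ge1/(CB)$. We may therefore assume $\theta\le K^{-4}$.

Let $X$ be the piecewise affine curve with $X(t_k)=z_k$, constant after $t_T$. Put $\ell(t)=j_k$ on $[t_k,t_{k+1})$, and $\ell(t)=0$ after $t_T$. By (5),

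$$\|X'(t)\|^2\le1+\ell(t)/J\le2. \tag{7}$$

*(i) Quantities attached to a block.* A *block* is an interval $[hK^i,(h+1)K^i)\subset[0,K^H)$, with integers $h,i\ge0$. If $i\ge1$, it has $K$ children $I_1,\dots,I_K$, numbered from left to right. Let $d_I$ be the Lebesgue mean of $X'$ on $I$, and set

$$S(I)=\int_I\Big(\|X'-d_I\|^2+\frac{1+(\log_2|I|-\ell)_+}{J}\Big)\,dt,\qquad W(I)=\frac{S(I)}{|I|}.$$

Then $1/J\le W(I)\le4$.

Fix a block $I$ meeting $E$. Its subblocks of *depth* $r\ge0$ are those of length $\max\{1,K^{-r}|I|\}$. Let $\mu$ be the uniform probability on $E\cap I$, and write $\mu_a=\mu(I_a)$.

Averaging $X'$ over the subblocks of successive depths gives a martingale for normalized Lebesgue measure on $I$. Let $\phi_r$, $r\ge1$, be the $L^2$ norm of its $r$th difference. Define $m_r$ in the same way for the function $s$ and the measure $\mu$. Finally, put

$$Q=\sum_a\mu_a\ln(K\mu_a),\qquad R_r=\sum_{I'\text{ of depth }r}\mu(I')\ln\frac{\mu(I')S(I)}{S(I')}.$$

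We have $Q\ge0$. Jensen's inequality, the bound $-\ln z\ge1-z$, and the variance decomposition of $X'$ give

$$W R_r\ge\frac{S(I)-\sum_{I'\text{ of depth }r}S(I')}{|I|}\ge\phi_r^2. \tag{8}$$

We also need

$$Z(I)=\sum_{t<u\text{ in }E\cap I}(u-t)\,\beta(t,u).$$

This quantity is nonnegative and increases with $I$.

*(ii) Selection of a block.* Choose $t\in E$ and $i\in\{1,\dots,H\}$ uniformly and independently. Let $I$ be the block of length $K^i$ containing $t$, and let $I_a$ be its child containing $t$. Then

$$\mathbb E\,Q\le\theta,\qquad \mathbb E\,R_r\le r\theta,\qquad \mathbb E\,m_r^2\le B^2/H. \tag{9}$$

The first expectation telescopes to $H^{-1}\ln(K^H/|E|)$. For the second, let $\Gamma_i$ be the mean over $t\in E$ of $\ln\big(S(I)/|E\cap I|\big)$, where $I$ is the block of length $K^i$ containing $t$. Given $i$, the mean of $R_r$ is $\Gamma_i-\Gamma_{(i-r)_+}$. The sequence $\Gamma_i$ is nondecreasing by (8), and $\Gamma_H-\Gamma_0\le\theta H$. This proves the second bound. The third follows from the orthogonality of the martingale differences of $s$.

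Call $I$ *regular* if

$$Q\le100\theta,\qquad \sum_{r\ge1}2^{-r}R_r\le200\theta,\qquad \sum_{r\ge1}2^{-r}m_r^2\le100B^2/H. \tag{10}$$

By (9) and Markov's inequality, this event has probability at least $0.97$.

Apply Pinsker's inequality to $Q$ and to $R_1$, completing the vector $(S(I_a)/S(I))_a$ to a probability vector with one extra entry. Since $\theta\le K^{-4}$, every child of a regular block satisfies

$$\frac1{2K}\le\mu_a\le\frac2K,\qquad S(I_a)\ge\frac{S(I)}{2K}. \tag{11}$$

Next consider the nonnegative random variable

$$U=\log_K\frac{Z(I)+1/J}{Z(I_a)+1/J}.$$

For the largest block, $Z\le2BK^{3H}$. Telescoping gives

$$\mathbb E\,U\le H^{-1}\log_K(1+2JBK^{3H})\le3.01,$$

because $B\le J$ and $J$ is large. Thus $U\le3.5$ with probability at least $0.14$.

Call a child *middle* if $K/64<a\le63K/64$. In a regular block, the other children have total mass at most $1/16$. Since $0.14-0.03-1/16>0.04$, (11) shows that there is a regular block $I$ with at least $K/50$ middle children satisfying

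$$Z(I_a)+1/J\ge K^{-7/2}Z(I). \tag{12}$$

Fix this block, and write $W=W(I)$.

*(iii) A lower bound on $\beta$.* Every child meets $E$, and no step has a point of $E$ in the interior of its time interval. A step lying between two points of $E\cap I$ therefore has duration less than $2|I|/K$. Its duration is a power of two, so it is at most $|I|/K$. In particular, this holds for the common duration of the steps starting in $E$.

It follows that $\ell\le\log_2(|I|/K)$ on $I_2,\dots,I_{K-1}$. The second term in the definition of $S$ then gives $S(I)-\sum_aS(I_a)\ge|I|/J$. By (8) and (10),

$$1/J\le400\,\theta W. \tag{13}$$

Call $(a,b)$ an *outer pair* if $a\le K/128$ and $b>127K/128$. For such a pair, let $t\in E\cap I_a$ and $u\in E\cap I_b$. Put $d=(X(u)-X(t))/(u-t)$ and $j=\log_2|I|-2$. Then $2^{j+1}\le u-t<2^J$, and $j$ exceeds the level of the step at $t$. Hence (6) applies. By (7),

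$$(u-t)(v_j^2-\|d\|^2)\ge\int_t^u\Big(\|X'-d\|^2+\frac{j-\ell}{J}\Big)\ge\frac{53(u-t)}J+\sum_{I_h\subset[t,u]}S(I_h).$$

At least $K/2$ children occur in the last sum, so (11) gives $v_j^2-\|d\|^2\ge4/J+W/4$. Since $\|d\|\le v_j$ and $v_j^2\le2$, (6) yields

$$\beta(t,u)\ge\frac{v_j^2-\|d\|^2}{4}-\frac1J\ge\frac W{16}. \tag{14}$$

In particular, $Z(I)\ge W/16\ge1/(6400\,\theta J)$. As $\theta\le K^{-4}$, the children in (12) satisfy

$$Z(I_a)\ge\tfrac12K^{-7/2}Z(I). \tag{15}$$

*(iv) An upper bound on $\beta$.* Rescale $I$ to $[0,1)$, divide $X$ by the same factor, and subtract from $s$ its $\mu$-mean. This leaves $\beta$, $\phi_r$, and $m_r$ unchanged. Put

$$\tilde\phi=\sum_r2^{-r}\phi_r,\qquad \tilde m=\sum_r2^{-r}m_r,\qquad \omega=\tilde m\tilde\phi.$$

The constants implied by $O(\cdot)$ below depend only on $K$, so they are absolute.

Write $X(t)=X(0)+t\,d_I+Y(t)$. Then $Y=\sum_rY_r$, where $Y_r$ is the primitive of the $r$th martingale difference of $X'$. The function $Y_r$ vanishes at the endpoints of the subblocks of depth $r-1$. By Cauchy–Schwarz, $\|Y_r\|\le K^{-(r-1)/2}\phi_r$, and the oscillation of $Y_r$ on a subblock of depth $h$ is at most $K^{-h/2}\phi_r$. Taking the geometric mean of the two resulting oscillation bounds and summing over $r$, we find

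$$\|Y\|=O(\tilde\phi),\qquad \operatorname{osc}Y=O(2^{-h}\tilde\phi)\ \text{ at depth }h. \tag{16}$$

Here and below, only depths up to that of the original unit blocks are needed.

Suppose that a vector function $\psi$ on $E\cap I$ has norm at most $A$ and oscillation at most $2^{-h}A$ at each depth $h\ge1$. The function $s$ is the sum of its martingale differences, and the $r$th difference has mean zero on each subblock of depth $r-1$. Consequently,

$$\Big|\int\langle s,\psi\rangle\,d\mu\Big|\le4A\tilde m. \tag{17}$$

Put $\chi(t)=\langle s(t),d_I\rangle$. For $t<u$ in $E\cap I$,

$$\beta(t,u)=\chi(u)-\chi(t)+\Big\langle s(u)-s(t),\frac{Y(u)-Y(t)}{u-t}\Big\rangle. \tag{18}$$

Let $\chi_a$ and $\bar t_a$ be the means of $\chi$ and $t$ on $E\cap I_a$, and let $\operatorname{Cov}_a$ denote covariance there. For $b\ge a+2$, let $\bar\beta_{ab}$ be the mean of $\beta$ on $(E\cap I_a)\times(E\cap I_b)$.

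On this product, $u-t\ge1/K$. Split the last term of (18) into its $s(u)$ and $s(t)$ parts, and in each part average first over the other variable. By (11) and (16), each part has the form (17) with $A=O(\tilde\phi)$. Therefore

$$0\le\bar\beta_{ab}=\chi_b-\chi_a+O(\omega)\qquad(b\ge a+2). \tag{19}$$

Repeat this computation for $b=a+2$, now with the weight $1+K(t-\bar t_a)$. This weight is Lipschitz, lies in $[0,2]$, and has mean one. Since $\beta\ge0$, we obtain

$$K\operatorname{Cov}_a(\chi,t)\le\chi_{a+2}-\chi_a+O(\omega).$$

Let $V_a$ be the mean of $\langle s-\bar s,X-\bar X\rangle$ on $E\cap I_a$, where bars denote means over that set. Define $V$ in the same way on $E\cap I$. By (16) and (17), $V_a=\operatorname{Cov}_a(\chi,t)+O(\omega)$. Hence

$$KV_a\le\chi_{a+2}-\chi_a+O(\omega).$$

Sum over the middle children. The right side telescopes to two values of $\chi$ near the index $63K/64$, minus two values near the index $K/64$. By (19), it is at most $2\bar\beta_{ab}+O(\omega)$ for every outer pair $(a,b)$. With $\beta^*$ the minimum of $\bar\beta_{ab}$ over outer pairs, we have

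$$K\sum_{a\text{ middle}}V_a\le2\beta^*+O(\omega). \tag{20}$$

In the original units, $V=Z(I)/(|I|\,|E\cap I|^2)$ and $V_a=Z(I_a)/(|I|\,|E\cap I_a|^2)$. In particular, every $V_a$ is nonnegative. Keeping only outer pairs in $Z(I)$ and using (11) gives $V\ge2^{-17}\beta^*$. By (11) and (15), at least $K/50$ middle children have $V_a\ge K^{-3/2}V/8$. Thus

$$K\sum_{a\text{ middle}}V_a\ge\frac{K^{1/2}}{400}\,2^{-17}\beta^*\ge3\beta^*.$$

Comparison with (20) gives $\beta^*\le C\omega$.

*(v) Conclusion.* By Cauchy–Schwarz, (8), and (10), we have $\tilde\phi^2\le200\,\theta W$ and $\tilde m^2\le100B^2/H$. With (14), this gives

$$W/16\le\beta^*\le CB\sqrt{\theta W/H}.$$

Hence $W\le C\theta B^2/H$. Now (13) and $H\ge J/56$ imply $1\le C\theta^2B^2$, as required. □

**Theorem 5.** *Under (A1)–(A4), Algorithm 1 stops with a feasible point satisfying the conclusions of Lemma 2. There are absolute constants $C,\gamma>0$ such that the number of serious steps satisfies*

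$$T\le\min\big\{4N,\ CN^{1-\gamma\delta/M}\log^2N\big\}.$$

*The total number of oracle calls is*

$$O\!\left(\frac{(c+2)^2L^2}{\delta^2}\Big(\log^3N+\frac M\delta\Big)N^{1-\gamma\delta/M}\log^2N\right). \tag{21}$$

*For unconstrained problems, the same holds with $c=0$ under (A1) and (A2).*

*Proof.* We have $T\le t_T\le4N$ and $2^J\le16N$. Apply Lemma 4 with $B=4M/\delta$, and then Lemmas 1 and 2. □

## 5. Worst-Case Examples

We now construct unconstrained problems that limit any improvement of the exponent. Notation introduced in this section is local to it. Fix an integer $D\ge2$, and put

$$T=2^D,\qquad \nu=\lceil\log_2D\rceil,\qquad \eta=\frac1{200\nu},$$

$$M=5\sqrt D,\qquad \varepsilon=\frac1{200D},\qquad \delta=\frac1{600\nu\sqrt D}.$$

There is one variable $x_I$ for each dyadic interval $I=(i2^j,(i+1)2^j]\subset(0,T]$ with $0\le j<D$. Let $b_I$ be the right endpoint of $I$, and write $y_I=|I|-x_I$.

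A *tiling* $\mathcal T$ of length $k\in\{0,\dots,T-1\}$ is a partition of $(0,k]$ into such intervals. A dyadic interval $I\subset(0,k]$ is *split* if it strictly contains a tile. The tiling is *admissible* if $k-b_I\le|I|$ for every split $I$. Prefixes of admissible tilings are admissible.

An admissible tiling has at most two split intervals of each length. Every tile satisfies $k-b_I\le3|I|$, because its dyadic parent is either split or extends beyond $k$. Thus there are at most $4D$ tiles.

With $w_I(k)=\eta\big((k-b_I)/|I|\big)^\nu$, define

$$\psi_{\mathcal T}(x)=k-2\sum_{I\in\mathcal T}y_I-\sum_{I\text{ split}}\min\{w_I(k)y_I,\ \eta y_I\}-\frac18\min\{y_{(k,k+1]},2\}.$$

For admissible $\mathcal T$, this function is convex, $M$-Lipschitz, and nondecreasing in each $x_I$. Let $\mathcal Q$ be the box defined by $-1/2\le x_I\le|I|$, and set

$$q=\max_{\mathcal T\text{ admissible}}\psi_{\mathcal T},\qquad p=4M\operatorname{dist}(\cdot,\mathcal Q),\qquad f=p-q.$$

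Then $f$ is $5M$-Lipschitz and $f(0)\le1/8$. Since $q\le T$ on $\mathcal Q$, we also have $f\ge-T$. We may therefore take $\Delta=2T$.

**Lemma 6.** *Let $m\le T-2$ be a nonnegative integer, and suppose that $x_I=0$ whenever $b_I>m$. Near $x$, the functions $p$ and $q$ depend only on the variables with $b_I\le m+1$.*

*Proof.* For $p$, this holds because $0$ is interior to every side of the box.

Let $\mathcal T$ be admissible with length $k>m$. Let $\mathcal T'$ be its longest prefix of length $k'\le m$. Each removed tile, and each split interval of $\mathcal T$ that is not split in $\mathcal T'$, has $y_I=|I|$. The weights of the remaining split intervals do not increase. Hence

$$\psi_{\mathcal T'}(x)-\psi_{\mathcal T}(x)\ge-(k-k')+2(k-k')-\tfrac18>0.$$

Only tilings of length at most $m$ can therefore be active near $x$. □

**Lemma 7.** *If $x_I=0$ whenever $b_I>T-2$, then $\operatorname{dist}(0,\partial^G_\varepsilon f(x))>\delta$.*

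*Proof.* Let $x'$ range over the ball of radius $\varepsilon$ about $x$.

First suppose that $\rho=\operatorname{dist}(x,\mathcal Q)\ge4\varepsilon$, and let $\bar x$ be the projection of $x$ on $\mathcal Q$. Every subgradient $h$ of the distance function at $x'$ satisfies $\langle h,\bar x-x\rangle\le-\rho+2\varepsilon\le-\rho/2$. Thus every element of $\partial^G_\varepsilon f(x)$ has norm at least $2M-M>\delta$.

Now suppose that $\rho<4\varepsilon$, so that $-5\varepsilon\le y'_I<2|I|$. Call $I$ *full* if $y_I\le2\varepsilon$. Among the admissible tilings by full intervals, choose $\mathcal T^*$ with the greatest length $k^*$ and, subject to this, the fewest tiles. Then $k^*\le T-2$. No split interval of $\mathcal T^*$ is full, since otherwise its tiles could be merged.

Let $\mathcal A$ be the set of nonfull intervals with $|b_I-k^*|\le3|I|$, and let $d$ be its indicator vector. Then $\|d\|\le\sqrt{7D}$, and $\mathcal A$ contains all split intervals of $\mathcal T^*$. For $I\in\mathcal A$ we have $y'_I>0$, so $\langle\pi,d\rangle\le0$ for all $\pi\in\partial p(x')$.

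We claim that $\langle\xi,d\rangle\ge\eta$ for all $\xi\in\partial q(x')$. This proves the lemma, since $\eta/\sqrt{7D}>\delta$. If the claim fails, there is a tiling $\mathcal T$ of some length $k$, active at $x'$, and a vector $\xi\in\partial\psi_{\mathcal T}(x')$ with $\langle\xi,d\rangle<\eta$. In particular, no tile of $\mathcal T$ belongs to $\mathcal A$.

Suppose that $k>k^*$. Then $\mathcal T$ has a nonfull tile, and the first such tile $I$ starts at or before $k^*$. Also $b_I\ge k-3|I|$. Hence $I\in\mathcal A$, a contradiction.

Thus $k\le k^*$. Let $\mathcal S$ consist of the split intervals of $\mathcal T^*$ contained in $(0,k]$. Each of them is also split in $\mathcal T$. Otherwise it would lie in a tile of $\mathcal T$ that is split in $\mathcal T^*$, and that tile would belong to $\mathcal A$. Therefore

$$\sum_{I\in\mathcal S}w_I(k)<\eta. \tag{22}$$

Suppose that $k=k^*$. The interval $(k,k+1]$ must be full, since otherwise it contributes $1/8$ to $\langle\xi,d\rangle$. By maximality of $k^*$, appending it to $\mathcal T^*$ violates admissibility. So some $I\in\mathcal S$ has $k-b_I=|I|$ and $w_I(k)=\eta$, contrary to (22).

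Finally, suppose that $k<k^*$. Let $\mathcal T^+$ be the shortest prefix of $\mathcal T^*$ whose length $k+h$ exceeds $k$. Its split intervals either belong to $\mathcal S$ or end at $k+h$. Those of the second kind contribute zero to $\psi_{\mathcal T^+}(x')$.

For $I\in\mathcal S$ with $|I|\ge2\nu h$, put $\tau=(k-b_I)/|I|$. Then

$$|I|\big(w_I(k+h)-w_I(k)\big)\le\eta\nu h\Big(\tau+\frac1{2\nu}\Big)^{\nu-1}\le6\nu h\big(w_I(k)+\eta2^{-\nu}\big).$$

The last inequality follows by replacing $\tau$ with $\max\{\tau,1/2\}$. By (22) and $|\mathcal S|\le2D$, these terms sum to at most $18\eta\nu h$. The intervals with $|I|<2\nu h$ have total length at most $8\nu h$, so they contribute at most $8\eta\nu h$.

Tiles of $\mathcal T^+$ have $y'_I\le3\varepsilon$, and all intervals have $-5\varepsilon\le y'_I<2|I|$. It follows that

$$\psi_{\mathcal T^+}(x')-\psi_{\mathcal T}(x')\ge h-52\eta\nu h-\tfrac14-70D\varepsilon=0.74h-0.6>0.$$

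This contradicts the activity of $\mathcal T$. □

**Theorem 8.** *Fix $D\ge2$ and the parameters above, with $L=5M$, $\Delta=2T$, and $x^0=0$. Then $2^D\le N\le CD^22^D$. Every deterministic algorithm needs at least $2^D-1$ oracle calls, on some unconstrained instance of (A1)–(A2) in dimension $3\cdot2^D$, to return a point $x$ with $\operatorname{dist}(0,\partial^G_\varepsilon f(x))\le\delta$.*

*Consequently, suppose that a deterministic method finds such a point for all unconstrained instances of (A1)–(A2), in every dimension, within*

$$(L\delta^{-1}\log_2N)^A\,N^{1-\beta}$$

*calls, where $A\ge1$ is fixed and $\beta$ depends only on $M/\delta$. Then, for $M/\delta\ge6000$,*

$$\beta\le CA\,\frac\delta M\log^2\frac M\delta.$$

*Proof.* The bounds on $N$ follow from the definitions. Embed the example in $\mathbb R^{3T}$ by $x_I=\langle u_I,z\rangle$, with orthonormal vectors $u_I$ chosen during the run. After the $i$th query, choose the vectors with $b_I=i$ orthogonal to all queries so far and to all vectors already chosen. There is room, since there are fewer than $2T$ variables.

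The $i$th query then has $x_I=0$ for $b_I\ge i$. By Lemma 6, it can be answered without fixing the later vectors. If at most $T-2$ calls are made, treat the output as one more query. Lemma 7 shows that this output is not stationary.

For the second claim, choose the largest $D$ with $3000\nu D\le M/\delta$, scale the example to tolerance $\delta$, and take $L=5M$. Then $M/\delta\le CD\log D$. Comparing the assumed bound with $2^D-1$ gives $N^\beta\le D^{CA}$. Since $N\ge2^D$, we obtain $\beta\le CA(\log D)/D$, which implies the claim. □

## 6. Conclusion

For Lipschitz DC objectives with accessible components, Goldstein stationarity at a fixed tolerance can be reached at a dimension-free cost that is a power of $1/\varepsilon$ strictly below one. A convex constraint satisfying (A1)–(A4) does not change this exponent. The gain of order $\delta/M$ is optimal up to logarithmic factors among deterministic bounds with a polynomial prefactor.

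The constant $\gamma$ produced by the proof is extremely small, and we make no claim of practical speedup. Two questions remain open. Theorem 8 does not exclude a better exponent with a prefactor exponential in $M/\delta$. We also do not know whether a polynomial saving is possible with an oracle for $f$ alone.
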